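# Nash Equilibrium Strategy for a DC Pension Plan with State-Dependent Risk Aversion: A Short Proof by Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chen found the equilibrium strategy and value function of a multiperiod mean-variance problem for a defined contribution (DC) pension plan with stochastic wages and risk aversion inversely proportional to wealth. This paper gives a short proof of their theorem, including its five coefficient recursions. As in their model, periods are independent, second moments are finite, the covariance matrices of returns are positive definite, and optimality is asserted at positive wealth. We write terminal wealth, outcome by outcome, as a linear function of current wealth and the current contribution. The five recursions compute the first and second moments of its two random coefficients. One covariance calculation then gives both optimality at positive wealth and unboundedness at negative wealth. No Bellman equation is used.

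## 1. Introduction

A member of a defined contribution (DC) pension plan pays a fixed share of an uncertain wage into an account and carries the investment risk until retirement. The criterion of Markowitz [1] judges the result by its mean and variance. Over several periods this criterion is time-inconsistent. Li and Ng [2] solve the problem for an investor who can commit to an initial plan. The alternative, due to Strotz [3], treats the investor's successive selves as players in a game. Basak and Chabakauri [4] apply it to mean-variance investment, and Björk and Murgoci [5] develop a general discrete-time theory around an extended Bellman equation.

Björk et al. [6] take risk aversion inversely proportional to wealth in continuous time, and Wu [7] treats the multiperiod version. Bensoussan et al. [8] stress that in discrete time wealth can become negative, which makes the objective unbounded. Wang and Chen [9] add a stochastic wage that may be correlated with asset returns. Their Theorem 12 expresses the equilibrium strategy and value function through five coupled recursions.

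The only earlier proof of that theorem known to us is the original one. It derives the extended Bellman equation and establishes, by a first induction, a strict inequality between two coefficients. A second induction expands and maximizes the objective. The value function is then computed in two ways and the results are compared.

Our proof uses several ideas from models without wages. Björk et al. [6] obtain moments of terminal wealth by solving the wealth equation under a linear feedback. The variance of a product of closed-loop returns appears in the time-consistent policy of Deng et al. [10, Section S4]. Czichowsky [11, Lemma 3.2] characterizes equilibrium under constant risk aversion by perturbing one date and deriving a covariance condition; see also [4]. Our argument that a second moment cannot vanish is the one in Ni et al. [12, proof of Theorem 3.5]. We invoke none of these results and prove every step.

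The simplifications are the following. (1) The five coefficients of [9] are identified as the moments of two random variables, so their recursions follow from a single induction with a trivial base case. (2) The matrix to be inverted is a covariance matrix, and the preliminary strict inequality of [9] becomes unnecessary. (3) An exact formula for the effect of a deviation replaces the extended Bellman equation, and the value function needs no separate calculation.

Section 2 describes the model, and Section 3 states the results. Section 4 treats two special cases, Section 5 gives a small example, and Section 6 concludes. The entire proof is in Appendices A and B.

## 2. Model Formulation

The market has one riskless asset and $n$ risky assets, traded at times $t=0,\dots,T-1$ without costs or position limits. In period $t$, the riskless gross return is a constant $r_t>1$, the vector of excess returns is $\mathbf P_t$, and the wage grows by a random factor $q_t>0$. The contribution rate is a real constant $c$. If the amounts $\mathbf u_t\in\mathbb R^n$ are held in the risky assets, wealth $X_t$ and wage $Y_t$ satisfy

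$$
X_{t+1}=r_t(X_t+cY_t)+\mathbf P_t'\mathbf u_t,\qquad Y_{t+1}=q_tY_t. \tag{1}
$$

A prime denotes transposition. A *state* is a pair $(x,y)\in\mathbb R\times(0,\infty)$.

*Assumption 1.* The vectors $(\mathbf P_t',q_t)'$, $t=0,\dots,T-1$, are independent and have finite second moments. Within a period, $\mathbf P_t$ and $q_t$ may be dependent.

*Assumption 2.* Each $\sigma_t=\operatorname{Cov}(\mathbf P_t)$ is positive definite.

*Remark 3.* These assumptions are made in [9], where finiteness of $E[q_t^2]$ is implicit in the recursions. The further assumption $E[\mathbf P_t]\neq\mathbf 0$ of [9] is not needed here.

A *feedback law* $\mathbf u=(\mathbf u_0,\dots,\mathbf u_{T-1})$ is a sequence of Borel maps from states to $\mathbb R^n$. Suppose that the investor is in state $(x,y)$ at time $t$, holds $\mathbf w\in\mathbb R^n$ for one period, and follows $\mathbf u$ afterwards. We call $\mathbf u$ *feasible* if the resulting $X_T$ is always square integrable. Given constants $\gamma_t>0$, the objective for $x\ne0$ is

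$$
J_t(x,y;\mathbf w,\mathbf u)=E[X_T]-\frac{\gamma_t}{x}\operatorname{Var}[X_T]. \tag{2}
$$

*Remark 4.* A feedback law must specify a position at nonpositive wealth, because such states may be reached. Wang and Chen avoid the question by assuming that wealth stays positive [9, Remark 13]. We apply their linear formula at every state. This changes nothing under their assumption, and it lets us verify the equilibrium property without that assumption.

## 3. Equilibrium Strategy and Equilibrium Value Function

We use the equilibrium notion of [5, 9].

*Definition 5.* A feasible law $\mathbf u$ is an *equilibrium strategy* if $\mathbf u_t(x,y)$ maximizes $\mathbf w\mapsto J_t(x,y;\mathbf w,\mathbf u)$ for every $t<T$ and every state with $x>0$. The maximum is the *equilibrium value function* $V_t(x,y)$.

### 3.1. The Recursions and Their Meaning

To shorten formulas, we drop indices within the step from $t+1$ to $t$. The market data $r,\gamma,\mathbf P,q,\sigma$ have index $t$. The quantities $\alpha,\beta,K,D,F,\eta,a,b$ introduced below have index $t+1$ unless another is shown.

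Put $\mu=E[\mathbf P]$, $\nu=E[q\mathbf P]$, $S=E[\mathbf P\mathbf P']$, and

$$
\eta=KS-\alpha^2\mu\mu',\qquad
\lambda=r(\alpha^2-K)+\frac{\alpha}{2\gamma},\qquad
\theta=r(\alpha^2-K)+\alpha\beta E[q]. \tag{3}
$$

With $\varphi=\eta^{-1}\mu$ and $\xi=\eta^{-1}\nu$, let

$$
\begin{gathered}
A=\varphi'S\varphi,\qquad B=\xi'S\varphi,\qquad C=\xi'S\xi,\\
H=\mu'\varphi,\qquad I=\nu'\varphi=\mu'\xi,\qquad Q=\nu'\xi.
\end{gathered} \tag{4}
$$

In this notation, the recursions (11)–(15) of [9] start from $\alpha_T=K_T=1$ and $\beta_T=D_T=F_T=0$ and read

$$
\alpha_t=\alpha(r+\lambda H), \tag{5}
$$

$$
\beta_t=\alpha\theta H-\tfrac12F\alpha I+r\alpha+\beta E[q], \tag{6}
$$

$$
K_t=K(r^2+\lambda^2A+2r\lambda H), \tag{7}
$$

$$
\begin{aligned}
D_t={}&K\theta^2A+\tfrac14F^2(KC-2Q)+\theta\,[2rKH-F(KB-I)]\\
&+rK(r-FI)+DE[q^2]+FrE[q],
\end{aligned} \tag{8}
$$

$$
\begin{aligned}
F_t={}&2\lambda\theta KA-F\lambda(KB-I)+2(\lambda+\theta)rKH\\
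&+rK(2r-FI)+FrE[q].
\end{aligned} \tag{9}
$$

The strategy (17) of [9] is

$$
\hat{\mathbf u}_t(x,y)=\mathbf k_t\,x+\mathbf l_t\,cy,\qquad
\mathbf k_t=\lambda\varphi,\qquad \mathbf l_t=\theta\varphi-\tfrac12F\xi. \tag{10}
$$

The next proposition identifies what these recursions compute.

**Proposition 6.** *Under Assumptions 1 and 2, the matrices $\eta_1,\dots,\eta_T$ are positive definite, so (3)–(10) are well defined. For each $t=0,\dots,T$ there are square integrable random variables $a_t,b_t$, depending only on $(\mathbf P_s,q_s)_{s\ge t}$, such that following $\hat{\mathbf u}$ from any state $(x,y)$ at time $t$ gives, for every outcome,*

$$
X_T=a_t\,x+b_t\,cy. \tag{11}
$$

*Moreover, $K_t>0$ and*

$$
(\alpha_t,\ \beta_t,\ K_t,\ D_t,\ F_t)=\big(E[a_t],\ E[b_t],\ E[a_t^2],\ E[b_t^2],\ 2E[a_tb_t]\big). \tag{12}
$$

*Proof.* See Appendix A. □

### 3.2. The Main Theorem

**Theorem 7.** *Let Assumptions 1 and 2 hold, let $t<T$, and let $(x,y)$ be a state. Starting there, the terminal wealth under $\hat{\mathbf u}$ has first and second moments*

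$$
g_t(x,y)=\alpha_tx+\beta_tcy,\qquad h_t(x,y)=K_tx^2+D_tc^2y^2+F_txcy. \tag{13}
$$

*If $x\neq0$, then for every $\mathbf v\in\mathbb R^n$,*

$$
J_t\big(x,y;\hat{\mathbf u}_t(x,y)+\mathbf v,\hat{\mathbf u}\big)
=J_t\big(x,y;\hat{\mathbf u}_t(x,y),\hat{\mathbf u}\big)-\frac{\gamma_t}{x}\,\mathbf v'\eta_{t+1}\mathbf v. \tag{14}
$$

*The following statements hold.*

*(i) If $x>0$, then $\hat{\mathbf u}_t(x,y)$ is the unique maximizer of $J_t(x,y;\cdot,\hat{\mathbf u})$. Thus $\hat{\mathbf u}$ is an equilibrium strategy, with value function*

$$
V_t(x,y)=g_t(x,y)+\frac{\gamma_t}{x}\big[g_t^2(x,y)-h_t(x,y)\big]. \tag{15}
$$

*(ii) If $x<0$, then $\sup_{\mathbf w}J_t(x,y;\mathbf w,\hat{\mathbf u})=+\infty$. If $x=0$, the objective is undefined.*

*(iii) Let $\tilde{\mathbf u}$ be any equilibrium strategy. Let $\mathcal S_0,\dots,\mathcal S_{T-1}$ be Borel sets of states such that both $\tilde{\mathbf u}$ and $\hat{\mathbf u}$ lead from $\mathcal S_s$ into $\mathcal S_{s+1}$ almost surely, for $s<T-1$. If the two laws agree at those states of these sets, if any, where $x\le0$, then they agree throughout these sets.*

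*Proof.* See Appendix B. □

*Remark 8.* Formula (13) and parts (i) and (ii) are Theorem 12 of [9]. That theorem writes $V_t=+\infty$ for all $x\le0$ and declares the model meaningless there. At $x=0$ this can only mean that $\gamma_t/x$ is undefined.

Part (iii) makes precise the sense in which (10) is *the* equilibrium. Some qualification is necessary, since Definition 5 imposes no optimality condition at $x\le0$. When wealth stays positive, as assumed in [9], the sets $\mathcal S_s$ can be taken within $\{x>0\}$ and the agreement hypothesis is empty. Taking all states instead shows that $\hat{\mathbf u}$ is the only equilibrium obeying the convention of Remark 4.

*Remark 9.* By (12), the difference $K_t-\alpha_t^2$ studied in Proposition 11 of [9] is $\operatorname{Var}[a_t]$. It is therefore automatically nonnegative, and its strict positivity plays no role in our proof.

## 4. Special Cases

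The two special cases in [9] follow by substitution.

*Special Case 1.* If $q_t$ is uncorrelated with $\mathbf P_t$, then $\xi=E[q]\varphi$. The strategy uses a single fund:

$$
\hat{\mathbf u}_t(x,y)=\Big[\lambda x+\big(\theta-\tfrac12FE[q]\big)cy\Big]\varphi.
$$

*Special Case 2.* If $c=0$, then $\hat{\mathbf u}_t=\mathbf k_tx$ and

$$
X_T=x\prod_{s=t}^{T-1}(r_s+\mathbf P_s'\mathbf k_s).
$$

The numbers $\alpha_t$ and $K_t$ are the first two moments of this product, and $V_t=[\alpha_t-\gamma_t(K_t-\alpha_t^2)]x$ for $x>0$. This is the setting of Wu [7].

## 5. Numerical Illustration

The following parameters are chosen so that (14) can be checked by hand. Let $T=2$, $n=1$, $r_t=2$, $q_t=1$, and $\gamma_t=1/8$. Let each $P_t$ equal $-1$ or $3$ with equal probability.

At time 1 we obtain $\hat u_1=x$, $a_1=2+P_1$, and $b_1=2$. Hence $(\alpha_1,\beta_1,K_1,D_1,F_1)=(3,2,13,4,12)$. This gives $\eta_1=56$ and $\hat u_0=(x-2cy)/14$.

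Take $x=2$ and $cy=1$, so that $\hat u_0=0$. Holding $v$ instead gives $X_2=a_1(6+P_0v)+2$, with mean $20+3v$ and variance $144+48v+56v^2$. Therefore

$$
J_0=20+3v-\tfrac1{16}(144+48v+56v^2)=11-\tfrac{56}{16}v^2,
$$

in agreement with (14).

## 6. Conclusion

With independent periods, finite second moments, and positive definite return covariances, the theorem of Wang and Chen follows from two facts. Under a linear feedback, terminal wealth is linear in the current state, with random coefficients independent of the past. Given these coefficients, each decision is a one-period mean-variance problem with return vector $a_{t+1}\mathbf P_t$. The first fact gives the recursions. The second gives the equilibrium property at positive wealth and unboundedness at negative wealth.

## Appendix

### A. Proof of Proposition 6

We use backward induction. At time $T$, take $a_T=1$ and $b_T=0$. Suppose that (11), (12), and $K>0$ hold at time $t+1$. The pair $(a,b)$ depends only on later periods, so it is independent of $(\mathbf P,q)$.

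Since $S=\sigma+\mu\mu'$, the matrix

$$
\eta=K\sigma+\operatorname{Var}[a]\,\mu\mu'
$$

is positive definite, and $\hat{\mathbf u}_t$ is defined. Set $M=r+\mathbf P'\mathbf k_t$ and $N=r+\mathbf P'\mathbf l_t$. Under $\hat{\mathbf u}_t$ the next state is $(Mx+Ncy,\ qy)$. Inserting this state into (11) at time $t+1$ gives (11) at time $t$, with

$$
a_t=aM,\qquad b_t=aN+bq. \tag{A.1}
$$

By independence, these variables are square integrable and

$$
\begin{aligned}
E[a_t]&=\alpha E[M],\qquad E[b_t]=\alpha E[N]+\beta E[q],\qquad E[a_t^2]=KE[M^2],\\
E[b_t^2]&=KE[N^2]+FE[qN]+DE[q^2],\\
2E[a_tb_t]&=2KE[MN]+FE[qM].
\end{aligned} \tag{A.2}
$$

The five right-hand sides are those of (5)–(9), because (4) and (10) give

$$
\begin{aligned}
E[M]&=r+\lambda H, & E[qM]&=rE[q]+\lambda I,\\
E[N]&=r+\theta H-\tfrac12FI, & E[qN]&=rE[q]+\theta I-\tfrac12FQ,
\end{aligned}
$$

$$
\begin{aligned}
E[M^2]&=r^2+2r\lambda H+\lambda^2A,\\
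E[MN]&=r^2+r(\lambda+\theta)H-\tfrac12rFI+\lambda\theta A-\tfrac12\lambda FB,\\
E[N^2]&=r^2+2r\theta H-rFI+\theta^2A-\theta FB+\tfrac14F^2C.
\end{aligned}
$$

This proves (12) at time $t$. Finally, $K_t=KE[M^2]>0$: if $\mathbf k_t=\mathbf 0$ then $M=r\neq0$, and otherwise $\operatorname{Var}[M]=\mathbf k_t'\sigma\mathbf k_t>0$. □

### B. Proof of Theorem 7

Let $\hat X=a_tx+b_tcy$ be the terminal wealth under $\hat{\mathbf u}$. Formula (13) is immediate from (12).

Write $\hat{\mathbf w}=\hat{\mathbf u}_t(x,y)$ and $\mathbf R=a\mathbf P$. By (1) and (11) at time $t+1$, holding $\hat{\mathbf w}+\mathbf v$ and then following $\hat{\mathbf u}$ yields the terminal wealth $\hat X+\mathbf R'\mathbf v$, where

$$
\hat X=r(x+cy)\,a+\mathbf R'\hat{\mathbf w}+cy\,bq. \tag{B.1}
$$

This wealth is square integrable, so $\hat{\mathbf u}$ is feasible. Independence and (12) give

$$
\begin{gathered}
E[\mathbf R]=\alpha\mu,\qquad \operatorname{Cov}(\mathbf R)=\eta,\\
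\operatorname{Cov}(\mathbf R,a)=(K-\alpha^2)\mu,\qquad
\operatorname{Cov}(\mathbf R,bq)=\tfrac12F\nu-\alpha\beta E[q]\mu.
\end{gathered}
$$

By (10), $\eta\hat{\mathbf w}=\lambda\mu x+(\theta\mu-\tfrac12F\nu)cy$. Taking the covariance of (B.1) with $\mathbf R$ and using (3), we find

$$
\begin{aligned}
\operatorname{Cov}(\mathbf R,\hat X)
&=\big[r(K-\alpha^2)+\lambda\big]\mu x+\big[r(K-\alpha^2)+\theta-\alpha\beta E[q]\big]\mu\,cy\\
&=\frac{x}{2\gamma}E[\mathbf R].
\end{aligned} \tag{B.2}
$$

Replacing $\hat X$ by $\hat X+\mathbf R'\mathbf v$ changes the objective (2) by

$$
\mathbf v'\Big(E[\mathbf R]-\frac{2\gamma}{x}\operatorname{Cov}(\mathbf R,\hat X)\Big)-\frac{\gamma}{x}\,\mathbf v'\eta\,\mathbf v.
$$

The first term vanishes by (B.2), which proves (14).

Since $\eta$ is positive definite, the change is strictly negative for every $\mathbf v\ne\mathbf 0$ when $x>0$, and it is unbounded above when $x<0$. Formula (15) is (2) with mean $g_t$ and variance $h_t-g_t^2$. This proves (i) and (ii).

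For (iii), suppose the laws differ somewhere on the given sets. Let $t$ be the last time at which they do, and choose $(x,y)\in\mathcal S_t$ with $\tilde{\mathbf w}=\tilde{\mathbf u}_t(x,y)\neq\hat{\mathbf w}$. By hypothesis, $x>0$. After either position, the state remains in sets on which the two laws agree. The equilibrium property of $\tilde{\mathbf u}$ therefore gives

$$
J_t(x,y;\tilde{\mathbf w},\hat{\mathbf u})=J_t(x,y;\tilde{\mathbf w},\tilde{\mathbf u})
\ge J_t(x,y;\hat{\mathbf w},\tilde{\mathbf u})=J_t(x,y;\hat{\mathbf w},\hat{\mathbf u}),
$$

contradicting the uniqueness of the maximizer in (i). □
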